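\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{The number of binary strings of bounded VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson assigned a VC dimension to every binary string. He showed that the reals of dimension at most $d$ form a nowhere dense null set, and that for $d\geq 2$ the bi-infinite strings of dimension at most $d$ form a shift space with infinitely many follower sets. We make both results quantitative. Let $N_d(n)$ count the strings of length $n$ and VC dimension at most $d$. Known results on substring complexity give $\log N_d(n)=O(n^{1-1/d}\log n)$ for fixed $d\geq2$. We prove that $\log N_2(n)=\Theta(\sqrt n)$, and that for every fixed $d\geq 3$ the exponent can be lowered to $1-1/d-1/(4d^3)$. For $d\geq5$ we give a lower bound whose exponent is within $O(d^{-2})$ of this. The same estimates hold for the number of follower sets of words of length $n$, and for the number of intervals of length $2^{-n}$ needed to cover the reals in $[0,1)$ of dimension at most $d$.
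\end{abstract}

\section{Introduction}

One way to judge a notion of simplicity for strings is to ask how many strings are simple. The answer says how far a simple string can be compressed, and how small the corresponding set of real numbers is.

The classical measure of a string $S$ is its complexity function $p_S(\ell)$, the number of different substrings of length $\ell$. Johnson \cite{J} proposed another. Each substring determines a set of natural numbers, namely the places where it has a 1, and $\VC(S)$ is the Vapnik--Chervonenkis dimension of the resulting family. He proved that the reals whose binary expansions have dimension at most $d$ are nowhere dense and of measure zero \cite[Theorem 2]{J}. He also proved that for $d\geq2$ the bi-infinite strings of dimension at most $d$ form a shift space that is not sofic, by exhibiting infinitely many follower sets \cite[Theorem 6]{J}. We sharpen both theorems by estimating
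\[
N_d(n)=|\{S\in\{0,1\}^n:\VC(S)\leq d\}|.
\]

The best earlier upper bound that we know comes from the complexity function. By Sauer's lemma, $\VC(S)\leq d$ implies $p_S(\ell)=O(\ell^d)$. Strings of polynomial complexity were counted by Mauduit and Moreira \cite{MM}, and sharply by Stucky-Mack \cite{SM}, whose theorem gives
\begin{equation}\label{Eold}
\log N_d(n)=O(n^{1-1/d}\log n)\qquad(d\geq2).
\end{equation}
He also showed that this order is attained by the strings with $p_S(\ell)\leq 2\ell^d$. In the other direction, Johnson's observation that Sidon sets have dimension at most 2 gives $\log N_d(n)=\Omega(\sqrt n)$.

We show that (\ref{Eold}) is not the right order for any $d\geq2$, and that for $d\geq3$ even its exponent is too large. Put
\[
\alpha_d=\begin{cases}\frac12&d=2,\\[2pt] 1-\frac1d-\frac1{4d^3}&d\geq3,\end{cases}
\qquad
\gamma_d=\begin{cases}\frac12&d=2,3,4,\\[2pt] 1-\frac{d}{(d+1)(d-3)}&d\geq5.\end{cases}
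\]
Our main result is that for each $d\geq2$ there are $c,C>0$ such that, for all large $n$,
\begin{equation}\label{Emain}
c\,n^{\gamma_d}\ \leq\ \log N_d(n)\ \leq\ C\,n^{\alpha_d}.
\end{equation}
This determines the order of $\log N_2(n)$. For large $d$ the two exponents differ by $(2+o(1))/d^2$. We do not determine the exact exponent for any $d\geq3$.

\subsection{The structure of this paper}

Section \ref{Smasks} restates the VC dimension of a string in terms of masks anchored at a 1. Section \ref{Slower} constructs many strings of low dimension, giving the lower bound in (\ref{Emain}) as Theorem \ref{Tlower}.

Section \ref{Supper} contains the upper bounds. Theorem \ref{Ttwo} handles dimension 2 by a reduction to the enumeration of Sidon sets. Theorem \ref{Thigh} handles all higher dimensions by an entropy argument.

In Section \ref{Sapp} we return to Johnson's theorems. Theorem \ref{Treals} shows that the covering numbers of his set of reals obey (\ref{Emain}), and Theorem \ref{Tfollow} shows that the number of follower sets does too. The final section describes where our methods come from and what remains open.

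\section{From strings to anchored masks}\label{Smasks}

A string is a map from an interval of integers to $\{0,1\}$. We write $[n]=\{1,\ldots,n\}$ and take logarithms to base 2. Implied constants may depend on $d$.

A family of sets \emph{shatters} $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. Its VC dimension is the supremum of the sizes of the finite sets it shatters. We apply these terms also to a family of strings of equal length, identifying each string with the set of positions of its 1's.

For a single string $S$ we follow \cite{J}. Index each finite substring $s$ of $S$ (the empty one included) from zero, and form the set $\{i:s_i=1\}$. Then $\VC(S)$ is the VC dimension of the family of all these sets.

\begin{definition}
An \emph{anchored $d$-mask} is a tuple $(x_1,\ldots,x_d)$ of distinct negative integers. Its \emph{reading} at $y$ is $(S_{y+x_1},\ldots,S_{y+x_d})$. This is defined only if $S_y=1$ and all the positions exist, and $y$ is then called an \emph{anchor}. The mask is \emph{full} if all $2^d$ readings occur.
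\end{definition}

\textbf{Example}: In $0010111$, indexed from 1, the mask $(-2,-1)$ reads $00$, $10$, $01$, $11$ at the anchors $3,5,6,7$. So it is full.

\begin{lemma}\label{Lmask}
For $d\geq1$, we have $\VC(S)>d$ if and only if $S$ has a full anchored $d$-mask.
\end{lemma}
\begin{proof}
Suppose $\{i_1<\cdots<i_{d+1}\}$ is shattered. The substrings that cut out the subsets containing $i_{d+1}$ show that the mask $x_j=i_j-i_{d+1}$ is full.

Conversely, let $x_1<\cdots<x_d$ be a full mask. Put $x_{d+1}=0$ and $i_j=x_j-x_1$. Given a nonempty $A\subseteq\{i_1,\ldots,i_{d+1}\}$, choose an anchor $y$ whose reading records which of $i_1,\ldots,i_d$ lie in $A$. The substring of length $1+\max A$ starting at $y+x_1$ cuts out $A$. The empty substring cuts out $\emptyset$.
\end{proof}

Thus the condition $\VC(S)\leq d$ survives passing to a substring and appending zeros on the right. In particular $N_d$ is nondecreasing.

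For a finite $X\subseteq\mathbb Z$, let $1_X$ be the bi-infinite string with 1's exactly on $X$. Let $Z_d(n)$ be the number of $X\subseteq[n]$ with $\VC(1_X)\leq d$. Clearly $Z_d(n)\leq N_d(n)$.

We will use two standard facts.

\begin{lemma}\label{Lstandard}
Let $\cF\subseteq\{0,1\}^n$ be a family of VC dimension at most $k$.
\begin{enumerate}
\item (Sauer \cite{Sa}) $|\cF|\leq(n+1)^k$.
\item (Haussler \cite{H}) If $1\leq\delta\leq n$ and distinct members of $\cF$ differ in at least $\delta$ positions, then $|\cF|\leq C_k(n/\delta)^k$, where $C_k\geq1$ depends only on $k$.
\end{enumerate}
\end{lemma}

\section{Examples: Sidon sets and random sets}\label{Slower}

A set of integers is a \emph{Sidon set} if no positive difference occurs in it twice. The next proposition is the counting form of an example in \cite{J}.

\begin{proposition}\label{Psidon}
For $d\geq2$ we have $\log Z_d(n)=\Omega(\sqrt n)$.
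\end{proposition}
\begin{proof}
A full anchored $d$-mask has at least two anchors whose readings begin with 1, so the difference $-x_1$ occurs twice. Hence $\VC(1_X)\leq d$ for every Sidon set $X$. There is a Sidon subset of $[n]$ of size $\Omega(\sqrt n)$ \cite{ET}, and all its subsets are Sidon sets.
\end{proof}

For larger $d$ we do better with a random set. Different readings of a mask can overlap, so they are not independent. The anchors let us control this.

\begin{theorem}\label{Tlower}
For each $d\geq2$ we have $\log Z_d(n)=\Omega(n^{\gamma_d})$.
\end{theorem}
\begin{proof}
By Proposition \ref{Psidon} we may assume $d\geq5$. Let $\beta=d/((d+1)(d-3))$, so that $\beta(d-2)=1+3\beta/d$. Let $X$ contain each element of $[n]$ independently with probability $p=n^{-\beta}$.

A \emph{frame} consists of an anchored $d$-mask and distinct integers $t_J$, one for each $J\subseteq[d]$ with $|J|\geq d-3$. Its \emph{rows} are the sets $\{t_J\}\cup\{t_J+x_i:i\in J\}$. If some $Y\subseteq X$ has $\VC(1_Y)>d$, then by Lemma \ref{Lmask} there is a frame with all its rows in $X$.

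We bound the expected number of such frames. There are at most $n^d$ relevant masks and $O(1)$ orderings of the $t_J$. Fix both, and place the rows in increasing order of $t_J$. A row that misses all earlier rows has at most $n$ placements and contains $|J|+1$ new elements. A row that meets an earlier one has $O(1)$ placements. It still contains a new element, since $t_J$ exceeds everything placed before. So the expectation is
\[
O\Big(n^d\prod_{|J|\geq d-3}\big(np^{|J|+1}+p\big)\Big).
\]
The factor indexed by $J$ is at most $2n^{-\beta}$ if $|J|\geq d-2$, and at most $2n^{-3\beta/d}$ if $|J|=d-3$. The total exponent of $n$ is therefore at most
\[
d-\beta\Big(1+d+\binom d2+\frac3d\binom d3\Big)=d-\beta(d^2-d+2)<0.
\]
With probability tending to 1, then, $X$ contains no frame and $|X|\geq pn/2$. All $2^{|X|}$ subsets of such an $X$ are counted by $Z_d(n)$.
\end{proof}

\section{Counting strings of bounded VC dimension}\label{Supper}

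Both upper bounds study the sets of positions at which a family of strings of low dimension can be prescribed freely.

\subsection{VC dimension 2}

Let $\cF\subseteq\{0,1\}^m$ and $X\subseteq[m]$. Two players write a string of length $m$ from left to right. Breaker chooses the letters at the positions in $X$, and Keeper chooses the others. Call $X$ \emph{safe} for $\cF$ if Keeper can ensure that the result lies in $\cF$. The safe sets are the order shattered sets of Anstee, R\'onyai and Sali \cite{ARS}, to whom the next lemma is due. A game description appears in \cite{FRR}.

\begin{lemma}\label{Lsafe}
Exactly $|\cF|$ sets are safe for $\cF$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Let $\mathcal S_b$ be the collection of safe subsets of $\{2,\ldots,m\}$ for $\{v:bv\in\cF\}$. A set $X$ with $1\notin X$ is safe for $\cF$ exactly when $X\in\mathcal S_0\cup\mathcal S_1$. The set $X\cup\{1\}$ is safe exactly when $X\in\mathcal S_0\cap\mathcal S_1$. The total is $|\mathcal S_0|+|\mathcal S_1|=|\cF|$.
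\end{proof}

\begin{lemma}\label{Ltwenty}
Let $w$ be a finite string of length at least $m$, and let $\cF=\{v\in\{0,1\}^m:\VC(wv)\leq2\}$. Every safe set for $\cF$ is a union of 20 Sidon sets.
\end{lemma}
\begin{proof}
Index $w$ so that it ends at position 0, and let $X$ be safe. A \emph{triple of} $z\in X$ is a set $\{a<b<c\}\subseteq X$ with $c<z$ and $a+z=b+c$. We claim that no $z$ has four pairwise disjoint triples.

Suppose $\{a_i<b_i<c_i\}$ are four such triples, with $c_1<\cdots<c_4$. The numbers $x_i=b_i-z=a_i-c_i$ are distinct and lie in $(-m,0)$. Form a table whose rows 1 to 5 are labelled $c_1,c_2,c_3,c_4,z$ and whose columns are the $x_i$ arranged in increasing order. The entry with labels $y$ and $x$ is the letter at position $y+x$.

Breaker controls the five row labels, the entry of row $i$ in column $x_i$ for each $i\leq 4$, and all of row 5. These thirteen positions are distinct. When he writes an entry, he knows every other entry that is weakly above and weakly to the left of it. He writes 1 at each row label, making it an anchor.

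In row 2 he writes the opposite of the entry above. In row $i\in\{3,4\}$ he looks for one of rows 1 and 2 that agrees with row $i$ in all columns before $x_i$. If he finds one, he writes the opposite of its entry in column $x_i$. As a result rows 1 and 2 differ, and row $i$ differs from both unless $x_i$ is the first column where rows 1 and 2 differ.

In row 5 he waits for the first column $x$ in which rows 1 to 4 do not all agree. At that moment he can name two of these rows that agree at $x$ but will differ later. If rows 1 and 2 agree at $x$, he names them. Otherwise he takes $i\in\{3,4\}$ with $x_i\neq x$, and names row $i$ together with whichever of rows 1 and 2 agrees with it at $x$.

Some row $r\leq4$ disagrees with the named rows at $x$. Breaker copies row $r$ in column $x$ and contradicts it in every later column. Let $x'$ be a column where the named rows differ. The mask $(x,x')$ has four different readings at the named rows, row $r$ and row 5. By Lemma \ref{Lmask} Keeper loses. This proves the claim.

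So each $z\in X$ has a set of at most 9 smaller elements that meets all its triples. Colour $X$ from left to right with 10 colours, giving each $z$ a colour not used on that set. No colour class contains $a<b<c<z$ with $a+z=b+c$. Consequently each element is the midpoint of at most one three-term progression within its class. Split each class in two, again from left to right, separating each midpoint from the first term of its progression. The 20 resulting sets are Sidon sets.
\end{proof}

\begin{theorem}\label{Ttwo}
$\log N_2(n)=\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{Psidon}. Kohayakawa, Lee, R\"odl and Samotij \cite{KLRS} proved that $[m]$ has $2^{O(\sqrt m)}$ Sidon subsets. Apply Lemmas \ref{Lsafe} and \ref{Ltwenty} with $m=\lfloor n/2\rfloor$ to each possible prefix $w$ of length $\lceil n/2\rceil$. This gives
\[
\log N_2(n)\leq\log N_2(\lceil n/2\rceil)+O(\sqrt n),
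\]
and iterating gives the upper bound.
\end{proof}

\subsection{VC dimension 3 and above}

Fix $d\geq3$. A block containing many 1's will turn out to make everything before it nearly periodic, so the main difficulty lies with sparse strings. We will show that the sparse strings of dimension at most $d$ cannot shatter a large set $X$. Given a large $X$, we try to assemble a full mask, most of whose important letters lie in $X$ and can be chosen freely. The first lemma shows that the remaining letters do no harm, provided they are fixed in advance.

\begin{lemma}\label{Lcubes}
For each $J\subseteq[d]$, let $D_J\subseteq\{0,1\}^d$ be obtained by fixing the coordinates outside $J$ in any way. Then one can choose a point from each $D_J$ so that the $2^d$ points are distinct.
\end{lemma}
\begin{proof}
We prove this for all $d\geq0$ by induction. For $J\subseteq[d-1]$ the last coordinate is constant on $D_J$. Restrict $D_{J\cup\{d\}}$ to the opposite value of that coordinate. Each half of the cube now contains one subcube for every $J\subseteq[d-1]$, and the inductive hypothesis applies to both halves.
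\end{proof}

Let $H_d$ be the complete bipartite graph $K_{d,d}$ with a perfect matching removed. It is connected, since $d\geq3$. It also satisfies Sidorenko's inequality (see \cite[Chapter 14]{L} and \cite{CL}): every graph with $v$ vertices and $e$ edges admits at least $v^{2d}(2e/v^2)^{d(d-1)}$ homomorphisms from $H_d$. The next lemma adapts arguments of Erd\H os and Simonovits \cite{ES} and of Janzer and Sudakov \cite{JS}.

\begin{lemma}\label{Lcrown}
Let $X\subseteq[n]$ with $|X|\geq2$. There are $y_0\in X$, random negative integers $x_1,\ldots,x_d$ and random elements $y_1,\ldots,y_d$ of $X$ such that the following hold for all distinct $a,b\in[d]$.
\begin{enumerate}
\item $y_0+x_a\in X$ and $y_b+x_a\in X$.
\item Given $\cG_{ab}=(x_l,y_l)_{l\in[d]\setminus\{a,b\}}$, the pairs $(x_a,y_b)$ and $(x_b,y_a)$ are independent and identically distributed.
\item $\PP(x_a=x_b)\leq\rho$ and $\PP(y_a=y_b)\leq\rho$, where
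\[
\rho=O\big(n^{-1}(n/|X|)^{d-1/(d-1)}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $y_0\in X$, form a bipartite graph with parts $\{x<0:y_0+x\in X\}$ and $X$, joining $x$ to $y$ when $x+y\in X$. Let $r(t)$ count the pairs in $X$ with difference $t$. Together these graphs have $\sum_{t>0}r(t)^2\geq\binom{|X|}2^2/n$ edges. Fix a $y_0$ whose graph has at least $|X|^3/(16n)$ edges. It has at most $2|X|$ vertices.

Put $\tau=(d-1)/(d(d-2))\leq2/3$. Choose a subgraph, with $v\geq1$ vertices and $e$ edges, that maximizes $R=e/v^{2-\tau}$. Then $R=\Omega(|X|^{1+\tau}/n)$.

Let $K=18^3$, and let $A$ be the set of its vertices of degree greater than $2Ke/v$, so that $|A|<v/K$. If $A\neq\emptyset$ then $v>K$, and we can split the vertices into $K$ parts of size at most $2v/K$. Applying maximality to the union of $A$ with each part shows that at most $KR(3v/K)^{2-\tau}\leq9K^{-1/3}e=e/2$ edges meet $A$. Delete these edges. We are left with a graph $G$ on $v$ vertices, with at least $e/2$ edges and maximum degree $O(e/v)$.

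Choose $(x_1,\ldots,x_d,y_1,\ldots,y_d)$ uniformly among the tuples of vertices of $G$ in which the $x_a$ are negative and $x_ay_b$ is an edge whenever $a\neq b$. Statement (1) is immediate. For (2), given $\cG_{ab}$ the two pairs range independently over the same set of edges, namely those $xy$ with $x$ adjacent to every $y_l$ and $y$ adjacent to every $x_l$, for $l\in[d]\setminus\{a,b\}$.

Our tuples make up half of the homomorphisms from $H_d$ to $G$, so there are $\Omega(v^{2d}(e/v^2)^{d(d-1)})$ of them. Only $O(v(e/v)^d)$ have $x_1=\cdots=x_d$. Writing $\pi_k=\PP(x_1=\cdots=x_k)>0$, we get $\pi_d=O(R^{-d(d-2)})$.

For $2\leq k<d$, let $\chi$ be the indicator of $x_1=\cdots=x_{k-1}$, and let $\phi=\PP(x_k=x_1\mid\cG_{k,k+1})$. By (2),
\[
\pi_{k-1}=\E\chi,\qquad\pi_k=\E\chi\phi,\qquad\pi_{k+1}=\E\chi\phi^2.
\]
So $\pi_k^2\leq\pi_{k-1}\pi_{k+1}$. As $\pi_1=1$, it follows that $\pi_2\leq\pi_d^{1/(d-1)}=O(R^{-1/\tau})$. Since $1+1/\tau=d-1/(d-1)$, this is the bound in (3). The same argument applies to any two of the $x$'s and to any two of the $y$'s.
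\end{proof}

Call a random integer $\xi$ \emph{$\rho$-diffuse} given a collection $\cG$ of random variables if
\[
\E\sum_t\PP(\xi=t\mid\cG)^2\leq\rho.
\]
Adding a function of $\cG$ to $\xi$ preserves this property. A $\rho$-diffuse variable equals any given function of $\cG$ with probability at most $\sqrt\rho$.

In Lemma \ref{Lcrown}, both $x_a$ and $y_b$ are $\rho$-diffuse given $\cG_{ab}$. They remain so if we also condition on variables that are independent of $(x_a,y_b)$ given $\cG_{ab}$, such as $(x_b,y_a)$.

The following second moment estimate is of a standard kind. It says that a few diffuse points can be added to a random set almost unnoticed.

\begin{lemma}\label{Lplant}
Let $\Omega$ contain each element of $[n]$ independently with probability $\lambda>0$. Let $(\cG,\xi_1,\ldots,\xi_k)$ be independent of $\Omega$, where $k\leq3$ and each $\xi_i\in[n]$ is $\rho$-diffuse given $\cG$. Let $g$ be a function from subsets of $[n]$ to $[0,1]$, which may depend on $\cG$. Then
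\[
\E\,g(\Omega\cup\{\xi_1,\ldots,\xi_k\})\leq\E\,g(\Omega)+3\sqrt{\rho/\lambda^3}.
\]
\end{lemma}
\begin{proof}
Condition on $\cG$. Let $\Xi=\{\xi_1,\ldots,\xi_k\}$, and let $\Xi'=\{\xi_1',\ldots,\xi_k'\}$ be an independent copy. With respect to the law of $\Omega$, the law of $\Omega\cup\Xi$ has density $f(\omega)=\E[\lambda^{-|\Xi|}\mathbf 1(\Xi\subseteq\omega)]$. We have $\E f(\Omega)=1$ and
\[
\E f(\Omega)^2=\E\lambda^{-|\Xi\cap\Xi'|}\leq1+\lambda^{-3}\PP(\Xi\cap\Xi'\neq\emptyset).
\]
So the two conditional expectations differ by at most $(\lambda^{-3}\PP(\Xi\cap\Xi'\neq\emptyset\mid\cG))^{1/2}$. Now average over $\cG$. By Cauchy--Schwarz each event $\xi_i=\xi_j'$ has probability at most $\rho$, and Jensen's inequality finishes the proof.
\end{proof}

For the rest of this section put
\[
\varepsilon=\frac1{4d^2(d-1)},\qquad p=n^{-1/d-\varepsilon}.
\]

\begin{proposition}\label{Psparse}
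Fix $A>0$. Let $\cF$ consist of the strings of length $n$ that have VC dimension at most $d$ and contain at most $Ap^{1-d}$ ones. If $n$ is large, then $\cF$ shatters no set of $pn$ or more positions.
\end{proposition}
\begin{proof}
Suppose it does. Then it shatters a set $X$ of size at least $pn/(1+\log n)$ contained in an interval $[m,2m)$. For each pattern on $X$ choose a member of $\cF$ with that pattern, and let $W$ be uniform among the chosen strings. The letters $W_u$, $u\in X$, are independent uniform bits.

\medskip
\emph{Step 1: a sparse random sample says little about most letters.} Write $H$ for entropy and $I$ for mutual information. For $u\in X$ and $Q\subseteq[n]$ define
\[
g_u(Q)=I(W_u;W_Q\mid W_{X\cap[1,u)})=I(W_u;\,W_Q,W_{X\cap[1,u)}).
\]
This lies in $[0,1]$ and is increasing in $Q$. By the chain rule,
\[
\sum_{u\in X}g_u(Q)=I(W_X;W_Q)\leq\sum_{q\in Q}H(W_q).
\]
Let $L=n^{d\varepsilon}$, so that $p^{1-d}=Lpn$. Since $W$ has at most $ALpn$ ones, concavity of entropy gives $\sum_{q\in[n]}H(W_q)=O(Lpn\log n)$.

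Let $\Omega$ contain each element of $[n]$ independently with probability $\lambda=1/(L\log^3n)$. Then
\[
\sum_{u\in X}\E\,g_u(\Omega)=O(pn/\log^2n)=O(|X|/\log n).
\]
So there is $X'\subseteq X$ with $|X'|\geq|X|/2$ such that
\begin{equation}\label{Esmall}
\E\,g_u(\Omega)=O(1/\log n)\quad\text{uniformly for }u\in X'.
\end{equation}

\emph{Step 2: a random table.} Apply Lemma \ref{Lcrown} to $X'$, independently of $\Omega$. We may take $\rho=Lp^{1/(d-1)}n^{o(1)}$. Since $4d\varepsilon=1/(d(d-1))$,
\begin{equation}\label{Erho}
\rho/\lambda^3=L^4p^{1/(d-1)}n^{o(1)}=n^{-\varepsilon/(d-1)+o(1)}\longrightarrow0.
\end{equation}
Below, ``diffuse'' means $\rho$-diffuse.

We build a table with a row for each $J\subseteq[d]$ and with columns $0,1,\ldots,d$. The \emph{position} of cell $(J,i)$ is $t_J+x_i$, where $x_0=0$. We define the $t_J$, and declare certain cells \emph{closed}, as follows.
\begin{itemize}
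\item If $J=[d]$, then $t_J=y_0$ and no cell of the row is closed.
\item If $J=[d]\setminus\{b\}$, then $t_J=y_b$. The cell $(J,b)$ is closed, and we denote its position by $q_b=x_b+y_b$.
\item If $|J|\leq d-2$, call the row \emph{low}, and fix distinct $a,b\in[d]\setminus J$. Let $t_J$ be a fresh sample from the conditional law of $y_a$ given $\cG_{ab}$. The cells $(J,a)$ and $(J,b)$ are closed. Given the $x$'s and $y$'s, the samples for different low rows are independent.
\end{itemize}
All other cells are \emph{open}. Their number $h$ depends only on $d$, and their positions lie in $X'$. All positions lie in $[n]$, because $m\leq t_J\leq n$ and $-m<x_i\leq0$. Let $P$ and $Q$ be the sets of positions of the open and the closed cells respectively.

We claim that any two open cells have the same position with probability at most $\sqrt\rho$. If they lie in different rows and one of these rows is low, then the $t_J$ of that row is diffuse given all the other variables, and the claim follows.

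Otherwise, equality of the positions is a linear equation, with coefficients $\pm1$, in at least one and at most four of the $2d$ variables $x_1,\ldots,y_d$. Since $H_d$ is connected and $2d>4$, there are $a\neq b$ such that exactly one of $x_a,y_b$ occurs in the equation. That variable is diffuse given the $2d-2$ variables outside this pair, and the claim follows again. Hence $|P|=h$ with probability $1-o(1)$.

\medskip
\emph{Step 3: the closed cells carry information.} Fix a table with $|P|=h$. Then $x_1,\ldots,x_d$ are distinct. Consider any value of $W_Q$. Put 1 in the cells of column 0, and put 0 in the open cells $(J,i)$ with $i\notin J\cup\{0\}$. By Lemma \ref{Lcubes} we can fill the cells $(J,i)$ with $i\in J$ so that all $2^d$ rows are different.

This specifies a value of $W_P$ that cannot occur together with the given value of $W_Q$, since it would make the mask $(x_1,\ldots,x_d)$ full. So $H(W_P\mid W_Q)\leq\log(2^h-1)$, while $H(W_P)=h$. By the chain rule and the independence of the letters on $X$,
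\[
2^{-h}\leq I(W_P;W_Q)=\sum_{u\in P}I(W_u;\,W_Q,W_{P\cap[1,u)})\leq\sum_{u\in P}g_u(Q).
\]
To reach a contradiction it now suffices to show that $\E\,g_u(\Omega\cup Q)=o(1)$ whenever $u$ is the random position of a fixed open cell.

\medskip
\emph{Step 4: discarding the closed cells.} Suppose that at most three closed positions are diffuse given some variables $\cG$, and that $\cG$ determines $u$ and the other closed positions still present. By Lemma \ref{Lplant} and (\ref{Erho}), we can discard those positions from the argument of $g_u$ while lowering the expectation by only $o(1)$. We will discard all of $Q$ in $O(1)$ such moves.

First take the low rows that do not contain the cell of $u$, one at a time. Discard the two closed positions of each, conditioning on all the variables except its $t_J$. There are now two cases.

Case 1: the cell of $u$ is not in a low row. Only $q_1,\ldots,q_d$ remain. For $l=2,\ldots,d$ in turn, consider the pairs $(x_1,y_l)$ and $(x_l,y_1)$. The only cells outside the low rows whose positions involve both pairs are the closed cells with positions $q_1$ and $q_l$. So one of the pairs does not appear in the expression for $u$. Condition on the $2d-2$ variables among $x_1,\ldots,y_d$ outside that pair. This determines $u$ and every $q_j$ with $j\neq1,l$, and leaves $q_1$ and $q_l$ diffuse. Discard whichever of these two are still present. At the end we are left with $\E\,g_u(\Omega)$. This is $o(1)$ by (\ref{Esmall}), because $u\in X'$ is independent of $\Omega$.

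Case 2: $u=t_J+x_i$, where $J$ is a low row with closed columns $a$ and $b$. Here $i\notin\{a,b\}$. Conditioning on $\cG_{ab}$, $t_J$ and $(x_b,y_a)$, discard $q_a$, $q_b$ and $t_J+x_a$. Then, conditioning on $\cG_{ab}$ and $t_J$, discard $t_J+x_b$. What remains is
\[
\E\,g_{t_J+x_i}(\Omega\cup\{q_l:l\neq a,b\}).
\]
Since $(\cG_{ab},t_J)$ has the same law as $(\cG_{ab},y_a)$, we may replace $t_J$ by $y_a$ here. The result is $o(1)$ by Case 1 and monotonicity.
\end{proof}

\begin{theorem}\label{Thigh}
For each $d\geq3$,
\[
\log N_d(n)=O\Big(n^{1-\frac1d-\frac1{4d^2(d-1)}}\log n\Big).
\]
In particular $\log N_d(n)=O(n^{\alpha_d})$.
\end{theorem}
\begin{proof}
Let $n$ be large, and let $S\in\{0,1\}^n$ have $\VC(S)\leq d$. Cut $[n]$ into at most 16 consecutive blocks of length at most $\ell=\lceil n/16\rceil$. Call a block \emph{heavy} if $S$ has more than $C_{d-1}p^{1-d}$ ones in it, with $C_{d-1}$ as in Lemma \ref{Lstandard}.

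Take the part of $S$ after the last heavy block, or all of $S$ if no block is heavy, and pad it with zeros on the right to length $n$. The result lies in the family of Proposition \ref{Psparse} with $A=16C_{d-1}$. By Sauer's lemma there are at most $(n+1)^{pn}$ possibilities for it.

Suppose there is a heavy block, and that the last one begins at position $k+1$. To each $y$ in this block with $S_y=1$, attach the string $S_{y-k}\cdots S_{y-1}$. By Lemma \ref{Lmask} these strings form a family of VC dimension at most $d-1$. By Haussler's bound there are $y<y'$ whose strings differ in at most $pn$ places.

Put $t=y'-y$. Then $S_j=S_{j-t}$ for all but at most $pn$ indices $j\in[y'-k,y'-1]$, and this range contains every $j$ with $\ell<j\leq k$. So the first $k$ letters of $S$ are determined by its first $\ell$ letters, the number $t$, and the set of exceptional $j$. There are at most $N_d(\ell)$ choices for the first $\ell$ letters, and at most $N_d(\ell)$ for the contents of the last heavy block. Altogether
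\[
\log N_d(n)\leq2\log N_d(\lceil n/16\rceil)+O(n^{\alpha}\log n),
\]
where $\alpha=1-1/d-\varepsilon>1/2$. For large $n$ we have $\lceil n/16\rceil\leq n/9$, and $2\cdot9^{-\alpha}<2/3$. Induction gives $\log N_d(n)=O(n^\alpha\log n)$.
\end{proof}

Theorems \ref{Tlower}, \ref{Ttwo} and \ref{Thigh} together prove (\ref{Emain}).

\section{Real numbers and shift spaces}\label{Sapp}

\subsection{Covering the reals of bounded VC dimension}

The VC dimension of $r\in[0,1)$ is that of its string of binary digits after the point. As in \cite{J}, we use the terminating expansion when there are two. Let $\mathfrak V_d$ be the set of $r\in[0,1)$ of dimension at most $d$. Let $K_d(n)$ be the least number of closed intervals of length $2^{-n}$ that cover $\mathfrak V_d$.

\begin{theorem}\label{Treals}
For each $d\geq2$ there are $c,C>0$ such that $cn^{\gamma_d}\leq\log K_d(n)\leq Cn^{\alpha_d}$ for all large $n$. In particular $\log K_2(n)=\Theta(\sqrt n)$. Moreover, $\mathfrak V_d$ has Hausdorff measure zero for the gauge function $\varphi(\delta)=2^{-2C(\log(1/\delta))^{\alpha_d}}$.
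\end{theorem}
\begin{proof}
The dyadic intervals given by the possible first $n$ digits cover $\mathfrak V_d$, so $K_d(n)\leq N_d(n)$. Each $X$ counted by $Z_d(n)$ gives a point $\sum_{i\in X}2^{-i}$ of $\mathfrak V_d$. An interval of length $2^{-n}$ contains at most two of these points, so $K_d(n)\geq Z_d(n)/2$. The bounds now follow from Theorems \ref{Tlower}, \ref{Ttwo} and \ref{Thigh}. The last statement holds because $K_d(n)\varphi(2^{-n})\to0$.
\end{proof}

These covers are finite unions of closed intervals with total length tending to zero. So the theorem contains Johnson's conclusion that $\mathfrak V_d$ is nowhere dense and null.

\subsection{The number of follower sets}

Consider the shift space of bi-infinite strings of VC dimension at most $d$, and let $\mathcal L_d$ be the set of their finite substrings. The follower set of $w\in\mathcal L_d$ is $\{z:wz\in\mathcal L_d\}$. A shift space is sofic exactly when it has finitely many follower sets. Let $F_d(n)$ be the number of distinct follower sets of words of length $n$ in $\mathcal L_d$.

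The next proof takes from \cite{J} the idea of dilating a string that only just fails to have dimension at most $d$. We use the dilated string to test a single letter of $w$.

\begin{theorem}\label{Tfollow}
For each $d\geq2$ there are $c,C>0$ such that $cn^{\gamma_d}\leq\log F_d(n)\leq Cn^{\alpha_d}$ for all large $n$. In particular $\log F_2(n)=\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
The upper bound holds because $F_d(n)\leq N_d(n)$.

For the lower bound, start with any finite set whose string has dimension greater than $d$, and delete its least elements one at a time. After a translation we find a finite set $G$ with $\min G=0$ and $\VC(1_G)>d$, such that $G'=G\setminus\{0\}$ has $\VC(1_{G'})\leq d$. Note that $G'\neq\emptyset$. Fix a full anchored $d$-mask for $1_G$ and an integer $q\geq0$ such that every position it reads is at least $-q$.

Let $k=\lfloor n/(2q+1)\rfloor$. By Theorem \ref{Tlower} it is enough to prove that $F_d(n)\geq Z_d(k)$. Let $U\neq V$ be sets counted by $Z_d(k)$, say with $a\in U\setminus V$. Let $u,v\in\mathcal L_d$ be the restrictions of $1_U$ and $1_V$ to $[k-n+1,k]$. Put $Y=\{a+2kg:g\in G'\}$, and let $z$ be the restriction of $1_Y$ to $[k+1,\max Y]$. We show that $z$ follows $v$ but not $u$.

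Along the positions congruent to $a$ modulo $2k$, the word $uz$ reproduces $1_G$ on $[-q,\max G]$. So the fixed mask, multiplied by $2k$, is full for $uz$. Hence $uz\notin\mathcal L_d$.

To see that $vz\in\mathcal L_d$, suppose that $(x_1,\ldots,x_d)$ is full for $1_{V\cup Y}$. Each element of $Y$ is at distance more than $k$ from every other element of $V\cup Y$.

Suppose some $|x_i|$ is at least $k$ and is not a multiple of $2k$. A pair at that distance consists of an element of $V$ and an element of $Y$, and the residue of $x_i$ modulo $2k$ determines the first of them. So at most one anchor reads 1 in coordinate $i$, whereas fullness requires $2^{d-1}\geq2$ such anchors. Therefore each $|x_i|$ is less than $k$ or is a multiple of $2k$.

Now take an anchor whose reading consists of 1's. If it lies in $V$, then every $|x_i|$ is less than $k$. All anchors in $Y$ then read only zeros, as does $\min V$, so the mask is already full for $1_V$. If it lies in $Y$, then every $x_i$ is a multiple of $2k$. Since $a\notin V$, the anchors in $Y$ see no element of $V$. All anchors in $V$ read only zeros, as does $\min Y$, so the mask divided by $2k$ is full for $1_{G'}$. Both cases are contradictions.
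\end{proof}

The language of a sofic shift is regular, so the following also strengthens \cite[Theorem 6]{J}. For this consequence the earlier bound (\ref{Eold}) and Proposition \ref{Psidon} would suffice.

\begin{corollary}
For $d\geq2$ the language $\mathcal L_d$ is not context-free.
\end{corollary}
\begin{proof}
It has between $Z_d(n)$ and $N_d(n)$ words of length $n$, so its growth is superpolynomial and subexponential. A context-free language has either polynomial or exponential growth \cite{BG}.
\end{proof}

\section{Connections and questions}

Several of our tools have been used on neighbouring problems. Alon, Moran and Yehudayoff \cite{AMY} count graphs of bounded VC dimension by exploiting rows that are close to one another. They also use sparse random matrices to produce many examples, and Theorem \ref{Tlower} is a version of that construction in which entries may coincide. The use of Haussler's bound to find approximate periods, as in Theorem \ref{Thigh}, follows Alon, Fox and Zhao \cite{AFZ}. Sisask \cite{Si} studies a VC dimension for subsets of groups that is close in spirit to the anchored description in Lemma \ref{Lmask}.

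Lemma \ref{Lcrown} belongs to extremal graph theory. Passing to the graph between the neighbourhoods of the two ends of an edge, and then to an almost regular subgraph, goes back to the work of Erd\H os and Simonovits on the cube \cite{ES}. Janzer and Sudakov \cite{JS} combined Sidorenko's inequality with repeated applications of Cauchy--Schwarz to show that most homomorphic copies of graphs such as $H_d$ are nondegenerate. These methods find the edges of a configuration but give no control over its other entries. In our setting that control comes from Proposition \ref{Psparse}.

For $d=3$, the open cells outside the low rows of our table form the graph of the cube with one long diagonal added. The bound of \cite{ES} for that graph corresponds to the exponent $3/5$ for strings. We have only placed the exponent between $1/2$ and $2/3-1/72$.

\textbf{Question}: For $d\geq3$, does $\log\log N_d(n)/\log n$ converge, and to what? Is its upper limit greater than $1/2$ when $d=3$?

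Johnson also defines a mask dimension, in which readings need no anchor. It differs from $\VC$ by at most one, but our upper bounds use the anchor throughout.

\textbf{Question}: For $d\geq3$, can the exponent $1-1/d$ also be lowered for the strings of mask dimension at most $d$?

\end{document}
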